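# A condition number theorem for two-stage stochastic optimization problems

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 90C31, 49K40.

*Key words and phrases.* Stochastic optimization, two-stage problems, conditioning, distance to ill-posedness, backward error, Wasserstein distance.

**Abstract.** For two-stage stochastic programs with fixed matrices, complete recourse and random right-hand side, we determine the condition number with respect to the probability distribution, up to factors that do not depend on this distribution. In the Wasserstein distance of order $p<\infty$ it has the order $\mathrm{rad}^{-1/p}$, where $\mathrm{rad}$ is the total variation distance to the ill-posed problems that share the given solution and a first-stage multiplier. This is proved for the calmness modulus of linear programs. It is also proved for the Lipschitz modulus of linear-quadratic programs with positive definite second-stage matrix, if first-stage strict complementarity holds and $\mathrm{rad}$ is finite. The linear case rests on a backward error theorem, which determines at all scales simultaneously how much probability must be moved to make a given point optimal. It yields a converse to the classical stability estimates: for linear programs with a nonempty bounded solution set, growth conditions are necessary as well as sufficient for Hölder stability.

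## 1 Introduction

The norm of the inverse of a matrix is the reciprocal of its distance to the singular matrices. Results of this type are called condition number theorems. They are known for many problems of numerical analysis [6], for conic systems [12, 14] and for generalized equations [7, 8]. They show that a condition number measures how close a problem is to breaking down.

In this paper we prove such a theorem for the two-stage problem

$$\min_{x\in X} f_P(x),\qquad f_P(x):=\langle c,x\rangle+\tfrac12\langle x,Cx\rangle+\int_{\mathbb R^k}\theta(\xi-Tx)\,P(d\xi), \tag{1}$$

where

$$\theta(v):=\max_{z\in Z}\big\{\langle z,v\rangle-\tfrac12\langle z,Bz\rangle\big\}.$$

Here $X=\{x\in\mathbb R^m\mid Dx\le e\}$ is nonempty, $Z=\{z\in\mathbb R^k\mid W^\top z\le q\}$ is nonempty and bounded, and $B,C$ are symmetric and positive semidefinite. The datum to be perturbed is $P$. It ranges over the set $\mathcal P$ of all probability distributions on $\mathbb R^k$ with finite first moment. We write $S(P)$ for the solution set and $\vartheta(P)$ for the optimal value. For $B=0$ and $C=0$ we have $\theta(v)=\min\{\langle q,y\rangle\mid Wy=v,\ y\ge0\}$, and (1) is the classical linear program with complete recourse.

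Two condition numbers have been proposed for such problems. Shapiro, Homem-de-Mello and Kim [21] use the exponential rate at which sampling recovers the exact solution. Emich, Henrion and Römisch [9] take $B$ positive definite and use the Lipschitz modulus of the solution as a function of $N$ equally likely scenarios. They bound it from above for simple recourse with positive definite $C$. They name the link to the distance from ill-posedness as a motivation, but do not establish one.

General perturbations of $P$ are the subject of quantitative stability theory [13, 16]. There the change of $S(P)$ is bounded from above in terms of the growth function

$$\psi_P(t):=\inf\{f_P(x)-\vartheta(P)\mid x\in X,\ d(x,S(P))\ge t\}.$$

For instance, quadratic growth gives Hölder estimates with exponent $1/2$ in the Wasserstein distance of order one [17, 3]. It gives Lipschitz estimates in distances adapted to the subgradients of $\theta$ [18]. To our knowledge, lower bounds have been given only for particular examples.

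The newsvendor problem suggests what to expect. Its solution $\bar x$ is a $\tau$-quantile of $P$. Put $\alpha=\min\{\tau-P(\xi<\bar x),\,P(\xi\le\bar x)-\tau\}$. To destroy uniqueness one has to relocate the probability $\alpha$. To move the solution by a small amount $t$ one has to move about the same probability by $t$, at a cost of $(\alpha^{1/p}+o(1))t$ in the Wasserstein distance of order $p$. So the condition number in one metric is governed by the distance to ill-posedness in another. Our results extend this to (1), with constants that do not depend on $P$.

- Let $B=0$ and $C=0$. The calmness modulus has the order $\mathrm{rad}^{-1/p}$, where $\mathrm{rad}$ is the total variation distance to non-uniqueness among the distributions that preserve the solution and a first-stage multiplier (Theorem 4.1).
- Let $B$ be positive definite and let strict complementarity hold in the first stage. Then the Lipschitz modulus obeys the same law whenever the corresponding radius is finite (Theorem 5.1). The condition number of [9] then has the order $\nu^{-1/2}$, where $\nu$ counts the scenarios that must be altered to reach ill-posedness (Corollary 5.1).
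- Let $B=0$ and $C=0$. If a point $x$ can be made optimal at all, then a single perturbation does so at least cost, up to constants, in all Wasserstein distances and in total variation. Its size can be read off from $f_P$ (Theorem 3.1).
- Let $B=0$ and $C=0$, and let $S(P)$ be nonempty and bounded. Then growth of order $r$ is *equivalent* to Hölder stability with exponent $p/(p+r-1)$. Quadratic growth is equivalent to calmness in the Prokhorov metric (Corollary 3.2).

The least transport cost that makes a point optimal is known in statistics as the Wasserstein profile function. Blanchet, Kang and Murthy [1] study its dual representation and its limit distribution. Our tool for bounding it is Lemma 2.1, a variant of classical arguments on linear inequalities and conformal decompositions [11, 15, 4]. Such arguments give maximum norm bounds that are independent of the number of scenarios [5] or of weights [22, 10]. We claim no novelty for that endpoint, which corresponds to $p=\infty$. The reduction to finitely many directions in Section 4 follows [20].

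## 2 Basic Concepts and Notation

Norms are Euclidean unless stated otherwise. We denote the rows of $D$ by $D_i$ and the set of active indices at $x\in X$ by $J(x)$. The normal and tangent cones are $N_X(x)$ and $\mathcal T_X(x)$, and $\delta_X$ is the indicator function.

A *coupling* of $P$ and $Q$ is a pair $(\xi,\xi')$ of random vectors with these laws. We always put $\Delta:=\xi'-\xi$. The Wasserstein, total variation and Prokhorov distances are

$$\ell_p(P,Q)=\min(\mathbb E|\Delta|^p)^{1/p},\qquad d_{TV}(P,Q)=\min\Pr(\Delta\ne0),$$

$$\pi(P,Q)=\inf\{\varepsilon\mid\Pr(|\Delta|>\varepsilon)\le\varepsilon\text{ for some coupling}\},$$

where the minima run over all couplings. Throughout, $1\le p<\infty$. Pairs of random vectors with a common component are realized on one probability space without further mention.

Since $\theta$ is Lipschitz, $\sup_x|f_P(x)-f_Q(x)|$ is bounded by a multiple of $\ell_1(P,Q)$. By the interchange of subdifferential and expectation [19],

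$$\partial f_P(x)=\{c+Cx-T^\top\mathbb E z(\xi)\mid z(\xi)\in\partial\theta(\xi-Tx)\text{ a.s.}\}. \tag{2}$$

A *multiplier* of $P$ at $\bar x\in X$ is a vector $n\in N_X(\bar x)$ with $-n\in\partial f_P(\bar x)$. One exists if and only if $\bar x\in S(P)$.

**Definition 2.1.** *The backward error of $x\in X$ is $\beta_p(x):=\inf\{\ell_p(P,Q)\mid Q\in\mathcal P,\ x\in S(Q)\}$. For $\bar x\in S(P)$, the calmness modulus is*

$$\kappa_p(P,\bar x):=\limsup_{x\to\bar x,\ x\in X\setminus\{\bar x\}}\frac{|x-\bar x|}{\beta_p(x)},$$

*with the value $0$ if $X=\{\bar x\}$. The Lipschitz modulus $\operatorname{lip}_p(P,\bar x)$ is the infimum of all $M$ such that*

$$|x-x'|\le M\,\ell_p(Q,Q')$$

*for all $Q,Q'$ in an $\ell_p$-neighbourhood of $P$ and all $x\in S(Q)$, $x'\in S(Q')$ in a neighbourhood of $\bar x$.*

Both moduli are infinite if $S(P)\neq\{\bar x\}$. As in the radius theorems of [7, 8], we measure the distance to ill-posedness among perturbations that preserve the reference point of the optimality system.

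**Definition 2.2.** *For $\bar x\in S(P)$, let $\mathcal Q$ be the set of all $Q\in\mathcal P$ that have a multiplier at $\bar x$ in common with $P$. Put*

$$\operatorname{rad}(P,\bar x):=\inf\{d_{TV}(P,Q)\mid Q\in\mathcal Q,\ S(Q)\ne\{\bar x\}\},$$

$$\operatorname{rad}^{\rm lip}(P,\bar x):=\inf\{d_{TV}(P,Q)\mid Q\in\mathcal Q,\ \operatorname{lip}_p(Q,\bar x)=\infty\}.$$

We use the conventions $\inf\emptyset=\infty$, $0^{-1/p}=\infty$ and $\infty^{-1/p}=0$. The following lemma is the reason why our constants do not depend on $P$.

**Lemma 2.1.** *For every finite set $\mathcal A\subset\mathbb R^m$ there is $H\ge1$ with the following property. Let $u=\sum_i\lambda_ia_i$ be a finite sum with $\lambda_i>0$ and $a_i\in\mathcal A$. Let $d\in\mathbb R^m$ and $s\ge0$ satisfy $\langle a_i,d\rangle\ge-s$ for all $i$. Then*

$$\text{(a)}\quad\langle u,d\rangle\ge-Hs|u|,\qquad\qquad\text{(b)}\quad\sum_{i:\ \langle a_i,d\rangle>Hs}\lambda_i\le H|u|.$$

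*Proof.* Choose $H_0\ge1$ such that $d(0,\operatorname{conv}\mathcal A')\ge1/H_0$ for every $\mathcal A'\subseteq\mathcal A$ with $0\notin\operatorname{conv}\mathcal A'$. Put $H:=H_0\max\{1,\max_{a\in\mathcal A}|a|\}$.

Let $\mu$ minimize $\sum\mu_i$ subject to $0\le\mu_i\le\lambda_i$ and $\sum\mu_ia_i=u$. Then $0\notin\operatorname{conv}\{a_i\mid\mu_i>0\}$, since otherwise $\mu$ could be decreased. Hence $\sum\mu_i\le H_0|u|$. This gives (a), even with $H_0$ in place of $H$.

We have $\sum(\lambda_i-\mu_i)a_i=0$. So if $\mu_j<\lambda_j$, then $-a_j$ is a nonnegative combination of the $a_i$. Applying the estimate just proved to $-a_j$ gives $\langle a_j,d\rangle\le H_0|a_j|s\le Hs$. Thus $\lambda_i=\mu_i$ for every index in the sum in (b), and (b) follows. □

## 3 The backward error in the case of linear recourse

In this section and the next, $B=0$ and $C=0$. Let $V$ be the set of vertices of $Z$, and put

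$$\mathcal A:=\{T^\top(z-z')\mid z,z'\in V\}\cup\{\pm D_i\}_i .$$

With $H$ from Lemma 2.1, define

$$\varrho:=1+\operatorname{diam}Z,\qquad L:=\varrho(1+\|T\|),\qquad K:=3HL.$$

These constants depend only on $T$, $Z$ and $D$. A polyhedron is called *admissible* if it is defined by inequalities with normals among the $\pm D_i$. Examples are $X$, its faces, and the relaxation

$$X_x:=\{y\mid \langle D_i,y\rangle\le e_i\ \ (i\in J(x))\}=x+\mathcal T_X(x).$$

A point $x\in X$ belongs to $S(Q)$ if and only if it minimizes $f_Q$ on $X_x$.

### 3.1 Two-sided bounds at all scales

Let $Y$ be admissible, $y\in Y$ and $\xi\sim P$. As shown in the Appendix, $u\in\partial(f_P+\delta_Y)(y)$ holds if and only if there are a random vertex $\zeta\in V$ and a vector $n\in N_Y(y)$ with

$$\xi-Ty\in N_Z(\zeta)\ \text{ a.s.},\qquad u=c-T^\top\mathbb E\zeta+n. \tag{3}$$

We call $(\zeta,n)$ a *certificate* for $(y,u)$. The vertex $\zeta$ need not be a function of $\xi$. This corresponds to splitting scenarios.

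**Lemma 3.1.** *Let $(\xi,\xi')$ be a coupling of $P$ and $Q$. Let $(\zeta,n)$ be a certificate for $(y,u)$ under $P$, and $(\zeta',n')$ one for $(y',u')$ under $Q$, both on $Y$. Put $d:=y-y'$ and $a:=T^\top(\zeta'-\zeta)$. Then*

$$u-u'=\mathbb Ea+(n-n'),\qquad\langle a,d\rangle\ge-\varrho|\Delta|\ \text{ a.s.}$$

*The vector $n-n'$ is a nonnegative combination of elements of $\mathcal A$ that have nonnegative inner product with $d$. On the event where $\Delta=0$ and $\langle a,d\rangle=0$, one has $\xi-Ty'\in N_Z(\zeta)$.*

*Proof.* The identity follows from (3). A normal that is active at $y$ has nonnegative inner product with $d$, and so has the negative of a normal that is active at $y'$. This proves the claim on $n-n'$.

Put $v:=\xi-Ty$ and $v':=\xi'-Ty'$. The numbers $\langle\zeta-\zeta',v\rangle$ and $\langle\zeta'-\zeta,v'\rangle$ are nonnegative, and their sum is $\langle a,d\rangle-\langle\zeta-\zeta',\Delta\rangle$. This gives the inequality. If the sum vanishes, then $\langle\zeta,v'\rangle=\langle\zeta',v'\rangle=\theta(v')$, which means $v'\in N_Z(\zeta)$. □

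For $x\in Y$ and $s\ge0$ define

$$\varphi(s):=\min\{f_P(y)\mid y\in Y,\ |y-x|\le s\},\qquad\sigma(s):=-\varphi'_+(s).$$

We call $\sigma$ the *descent profile* of $f_P$ on $Y$ at $x$. The function $\varphi$ is convex, continuous and nonincreasing. Hence $\sigma$ is nonnegative, nonincreasing and right-continuous, and

$$\sigma(0)=d\big(0,\partial(f_P+\delta_Y)(x)\big),\qquad\int_0^\infty\sigma(s)\,ds=f_P(x)-\inf_Yf_P. \tag{4}$$

For $s>0$ let $y_s$ attain $\varphi(s)$. Since $s$ minimizes $r\mapsto\varphi(r)+\sigma(s)r$, the point $y_s$ minimizes $f_P+\sigma(s)|\cdot-x|$ on $Y$. Moreover, $|y_s-x|=s$ if $\sigma(s)>0$. Therefore there is

$$u_s\in\partial(f_P+\delta_Y)(y_s)\quad\text{with}\quad|u_s|=\sigma(s),\quad\langle u_s,y_s-x\rangle=-s\sigma(s). \tag{5}$$

**Proposition 3.1.** *Let $x$ minimize $f_Q$ on an admissible polyhedron $Y$, and let $\sigma$ be the descent profile of $f_P$ on $Y$ at $x$. Then every coupling of $P$ and $Q$ satisfies*

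$$\sigma(Ks)\le K\Pr(|\Delta|>s)\qquad(s\ge0).$$

*Proof.* By right-continuity we may assume $s>0$. Put $r:=Ks$, $\delta:=\Pr(|\Delta|>s)$ and $d:=y_r-x$. Apply Lemma 3.1 to $(y_r,u_r)$ under $P$ and $(x,0)$ under $Q$. The vector

$$w:=u_r-\mathbb E\big[a\,\mathbf 1_{\{|\Delta|>s\}}\big]$$

satisfies $|w-u_r|\le L\delta$. It is a nonnegative combination of elements of $\mathcal A$ whose inner product with $d$ is at least $-\varrho s$. We have $H\varrho s\le r/2$ and $|d|\le r$. So Lemma 2.1(a) and (5) give

$$-\tfrac r2\big(\sigma(r)+L\delta\big)\le\langle w,d\rangle\le-r\sigma(r)+rL\delta.$$

Hence $\sigma(r)\le3L\delta\le K\delta$. □

**Proposition 3.2.** *Let $x\in X$, let $f_P$ be bounded below on $X_x$, and let $\sigma$ be the descent profile of $f_P$ on $X_x$ at $x$. Then there are $Q\in\mathcal P$ with $x\in S(Q)$ and a coupling of $P$ and $Q$ such that*

$$\Pr(|\Delta|>Ks)\le K\sigma(s)\qquad(s\ge0).$$

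*Proof.* For each $R>0$ take a certificate $(\zeta_R,n_R)$ for $(y_R,u_R)$ on $Y=X_x$. Let $0<s<R$. Apply Lemma 3.1 to $(y_R,u_R)$ and $(y_s,u_s)$, with $Q=P$ and $\Delta=0$. It represents $u_R-u_s$ as a nonnegative combination of elements of $\mathcal A$ that have nonnegative inner product with $d=y_R-y_s$. Lemma 2.1(b), with threshold zero, gives

$$\Pr(\langle a,d\rangle>0)\le H|u_R-u_s|\le2H\sigma(s).$$

Outside this event, $\xi-Ty_s\in N_Z(\zeta_R)$. Since $|y_s-x|\le s$, we obtain

$$\Pr\big(d(\xi-Tx,N_Z(\zeta_R))>\|T\|s\big)\le2H\sigma(s). \tag{6}$$

The laws of $(\xi,\zeta_R)$ on $\mathbb R^k\times V$ are tight. Let $(\xi,\zeta)$ be a weak limit along a sequence $R\to\infty$. The event in (6) is open, so (6) holds with $\zeta$ in place of $\zeta_R$ for every $s>0$. By right-continuity it also holds for $s=0$.

By (4), $u_R\to0$. Moreover $n_R\in N_{X_x}(y_R)\subseteq N_X(x)$. Passing to the limit in (3) gives $T^\top\mathbb E\zeta-c\in N_X(x)$.

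Define $\xi'$ by letting $\xi'-Tx$ be the projection of $\xi-Tx$ onto the cone $N_Z(\zeta)$. Then $|\xi'-Tx|\le|\xi-Tx|$, so the law $Q$ of $\xi'$ belongs to $\mathcal P$. By (3), $x\in S(Q)$. The tail bound is (6). □

If $f_P$ is unbounded below on $X_x$, then so is every $f_Q$, and $x$ is never optimal. Together, the two propositions give the backward error theorem.

**Theorem 3.1.** *Let $B=0$, $C=0$, $P\in\mathcal P$ and $x\in X$. Assume that $f_P$ is bounded below on $X_x$, and let $\sigma$ be its descent profile on $X_x$ at $x$. Among the couplings of $P$ with distributions $Q\in\mathcal P$ for which $x\in S(Q)$, all satisfy*

$$\Pr(|\Delta|>s)\ge K^{-1}\sigma(Ks)\qquad\text{for all }s\ge0,$$

*and at least one satisfies*

$$\Pr(|\Delta|>s)\le K\sigma(s/K)\qquad\text{for all }s\ge0.$$

Integrating the tails and using (4), we obtain the following.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1,*

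$$K^{-p-1}\int_0^\infty ps^{p-1}\sigma(s)\,ds\ \le\ \beta_p(x)^p\ \le\ K^{p+1}\int_0^\infty ps^{p-1}\sigma(s)\,ds.$$

*In particular, $\beta_1(x)$ equals the optimality gap $f_P(x)-\inf_{X_x}f_P$ up to a factor $K^2$. The backward error in total variation equals the residual $d(0,\partial f_P(x)+N_X(x))$ up to a factor $K$.*

### 3.2 A converse to the stability estimates

Let $S(P)$ be nonempty and bounded. By convexity, $\psi_P(t)/t$ is positive and nondecreasing. If $\psi_P(t)$ is finite, it is attained at a point whose distance from $S(P)$ is exactly $t$. The next theorem says that moving the solution by about $t$ amounts to moving the probability $\psi_P(t)/t$ by about $t$.

**Theorem 3.2.** *Let $B=0$ and $C=0$, and let $S(P)$ be nonempty and bounded.*

*(a) If $x\in S(Q)$ and $t:=d(x,S(P))>0$, then every coupling of $P$ and $Q$ satisfies*

$$\Pr\Big(|\Delta|>\frac t{2K}\Big)\ge\frac{2\psi_P(t/2)}{Kt}.$$

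*(b) There is $\varepsilon_P>0$ with the following property. For every $t\in(0,1]$ with $\psi_P(t)<\varepsilon_Pt$ there are $Q\in\mathcal P$, a point $x\in S(Q)$ with $d(x,S(P))\ge t/2$, and a coupling such that*

$$|\Delta|\le2Kt\ \text{ a.s.},\qquad\Pr(\Delta\neq0)\le\frac{2K\psi_P(t)}t.$$

*Proof.* (a) Consider the descent profile on $X$ at $x$. The point $y_{t/2}$ has a distance $t'\ge t/2$ from $S(P)$. By (5) and the subgradient inequality,

$$\sigma(t/2)\ge\psi_P(t')/t'\ge2\psi_P(t/2)/t.$$

Now apply Proposition 3.1 with $s=t/(2K)$.

(b) Call an index set $J$ *deficient* if there is a point $y^J$ that satisfies the constraints indexed by $J$ and has $f_P(y^J)<\vartheta(P)$. Fix one such point for each deficient $J$. Choose $\varepsilon_P>0$ so that

$$\vartheta(P)-f_P(y^J)\ge2\varepsilon_P|y-y^J|$$

for all deficient $J$ and all $y$ with $d(y,S(P))\le2$.

Let $x_0$ attain $\psi_P(t)$, with $d(x_0,S(P))=t$. Let $x$ be the point $y_{t/2}$ for the descent profile on $X$ at $x_0$. Then $t/2\le d(x,S(P))\le3t/2$. By (4), (5) and the monotonicity of the profile, there is $u\in\partial f_P(x)+N_X(x)$ with

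$$|u|\le2\psi_P(t)/t<2\varepsilon_P.$$

If $J=J(x)$ were deficient, the subgradient inequality on $X_x$ would give $\vartheta(P)-f_P(y^J)\le|u|\,|x-y^J|$. This contradicts the choice of $\varepsilon_P$. Hence the points of $S(P)$ minimize $f_P$ on $X_x$. So the descent profile on $X_x$ at $x$ is at most $2\psi_P(t)/t$ and vanishes for $s\ge3t/2$. Proposition 3.2 completes the proof. □

**Corollary 3.2.** *Let $B=0$ and $C=0$, let $S(P)$ be nonempty and bounded, and let $r\ge1$. The following are equivalent:*

*(i) $\liminf_{t\downarrow0}\psi_P(t)/t^r>0$.*

*(ii) There is $M$ such that $d(x,S(P))\le M\,\ell_p(P,Q)^{p/(p+r-1)}$ for all $Q\in\mathcal P$ that are $\ell_p$-close to $P$ and all $x\in S(Q)$.*

*For $r=2$, they are also equivalent to the existence of $M$ such that $d(x,S(P))\le M\pi(P,Q)$ for all $Q\in\mathcal P$ that are $\pi$-close to $P$ and all $x\in S(Q)$. The same holds with $d_{TV}$ in place of $\pi$.*

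*Proof.* Assume (i), let $x\in S(Q)$, and suppose that $t=d(x,S(P))>0$. By Theorem 3.2(a),

$$\ell_p(P,Q)^p\ge\Big(\frac t{2K}\Big)^p\,\frac{2\psi_P(t/2)}{Kt}.$$

The right-hand side increases with $t$. So $t$ is small when $Q$ is close to $P$, and (ii) follows.

Now let $r=2$ and $\pi(P,Q)<\varepsilon$. Theorem 3.2(a) shows that $t\le2K\varepsilon$ or $2\psi_P(t/2)/(Kt)\le\varepsilon$. For small $\varepsilon$, both alternatives bound $t$ by a multiple of $\varepsilon$. This gives the estimate for $\pi$, and hence for $d_{TV}\ge\pi$.

If (i) fails, there are $t_j\downarrow0$ with $\psi_P(t_j)=o(t_j^r)$. For large $j$, Theorem 3.2(b) gives distributions $Q_j$ that have a solution at distance at least $t_j/2$ from $S(P)$ and satisfy

$$\ell_p(P,Q_j)^p=o(t_j^{p+r-1}),\qquad\pi(P,Q_j)\le d_{TV}(P,Q_j)=o(t_j^{r-1}).$$

So the other statements fail as well. □

## 4 The condition number theorem for linear recourse

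Fix $\bar x\in S(P)$. Let $\mathcal K$ be the union of the cones $\mathcal T_X(\bar x)\cap n^\perp$ over all multipliers $n$ of $P$ at $\bar x$. We compare both the condition number and the radius with

$$\alpha:=\inf\{f_P'(\bar x;d)\mid d\in\mathcal K,\ |d|=1\}\in[0,\infty].$$

For $d\in\mathbb R^m$ consider the cone

$$\Gamma(d):=\{r\mid\langle a,r\rangle\ge0\text{ for all }a\in\mathcal A\text{ with }\langle a,d\rangle\ge0\}.$$

Only finitely many such cones occur. Fix a finite set $\mathcal R$ of unit vectors that contains generators for each of them. Let $c_0\in(0,1]$ be a lower bound for the nonzero values $|\langle a,r\rangle|$ with $a\in\mathcal A$ and $r\in\mathcal R$. It depends only on $T$, $Z$ and $D$.

The ordering of the numbers $\langle z,Td\rangle$, $z\in V$, is weakly preserved when $d$ is replaced by an element of $\Gamma(d)$. Hence $f'_Q(\bar x;\cdot)$ is linear on $\Gamma(d)$ for every $Q$. The signs of the numbers $\langle D_i,d\rangle$ are weakly preserved too. So if $d\in\mathcal T_X(\bar x)\cap n^\perp$, then all of $\Gamma(d)$ lies in this cone.

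A unit vector $d$ is a nonnegative combination of elements of $\mathcal R\cap\Gamma(d)$, with coefficients summing to at least one. Since $f_P'(\bar x;\cdot)\ge0$ on $\mathcal K$, it follows that $\alpha$, if finite, is attained at some $r\in\mathcal R\cap\mathcal K$.

**Proposition 4.1.** *One has $\operatorname{rad}(P,\bar x)\le\alpha/c_0$ and $\kappa_p(P,\bar x)\ge L^{-1}(c_0/\alpha)^{1/p}$.*

*Proof.* We may assume $\alpha<\infty$. Let $r\in\mathcal R$ attain $\alpha$, and let $n$ be a multiplier orthogonal to $r$. Take a certificate $(\zeta,n)$ for $(\bar x,0)$ on $X$, and put $\bar v:=\xi-T\bar x$. The random variable

$$G:=\theta'(\bar v;-Tr)+\langle\zeta,Tr\rangle=\max_{z\in V\cap\partial\theta(\bar v)}\langle T^\top(\zeta-z),r\rangle$$

takes its values in $\{0\}\cup[c_0,\infty)$. Since $T^\top\mathbb E\zeta=c+n$, its mean is $f_P'(\bar x;r)=\alpha$. Hence $\Pr(G>0)\le\alpha/c_0$.

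As $t\downarrow0$, the events $A_t:=\{\bar v-tTr\notin N_Z(\zeta)\}$ decrease to $\{G>0\}$, because $N_Z(\zeta)$ is a polyhedral cone containing $\bar v$. For small $t$, the point $x_t:=\bar x+tr$ lies in $X$, and $n\in N_X(x_t)$.

By (3), $x_t$ is optimal for the law of $\xi+tTr\,\mathbf 1_{A_t}$. Thus $\beta_p(x_t)\le tL\Pr(A_t)^{1/p}$, which gives the bound on $\kappa_p$.

The normal cone at a vertex has interior points. So for each $z\in V$ there is $g_z$ such that $g_z$ and $g_z-Tr$ lie in $N_Z(z)$. Let $Q_t$ be the law of $\xi+tg_\zeta\mathbf 1_{A_t}$. Under $Q_t$, the pair $(\zeta,n)$ is a certificate for both $(\bar x,0)$ and $(x_t,0)$. Hence $\operatorname{rad}(P,\bar x)\le\Pr(A_t)$, and we let $t\downarrow0$. □

**Proposition 4.2.** *One has $\operatorname{rad}(P,\bar x)\ge\alpha/L$ and $\kappa_p(P,\bar x)\le K^2\alpha^{-1/p}$.*

*Proof.* For a unit vector $d$, the values of $\theta'(\,\cdot\,;-Td)$ lie in an interval of length at most $L$. Hence

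$$|f_P'(\bar x;d)-f_Q'(\bar x;d)|\le L\,d_{TV}(P,Q). \tag{7}$$

Let $Q$ share a multiplier $n$ with $P$ and have a second solution. Let $d$ be the unit vector pointing from $\bar x$ to that solution. Then $0=f_Q'(\bar x;d)\ge-\langle n,d\rangle\ge0$. So $d\in\mathcal K$, and (7) gives $\alpha\le L\,d_{TV}(P,Q)$.

For the second claim, assume $\kappa_p>0$ and let $M>1/\kappa_p$. There are $x_j\to\bar x$ and $Q_j$ with

$$x_j\neq\bar x,\qquad x_j\in S(Q_j),\qquad\ell_p(P,Q_j)\le M|x_j-\bar x|.$$

We may assume that $J(x_j)=J$ for all $j$. The multipliers of $Q_j$ at $x_j$ are bounded by (2), and they lie in the cone generated by $\{D_i\}_{i\in J}$. Since $f_{Q_j}\to f_P$ uniformly, any cluster point $n$ is a multiplier of $P$ at $\bar x$ in this cone.

Let $Y$ be the face of $X$ on which the constraints in $J$ are active. It contains $\bar x$ and $x_j$, and $Y-\bar x\subseteq\mathcal T_X(\bar x)\cap n^\perp$. Therefore $\alpha<\infty$ and

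$$f_P(y)\ge f_P(\bar x)+\alpha|y-\bar x|\qquad(y\in Y).$$

Put $t:=|x_j-\bar x|$, and consider $\varphi$ and $\sigma$ on $Y$ at $x_j$. We have $\varphi(t)=f_P(\bar x)$ and $\varphi(s)\ge f_P(\bar x)+\alpha(t-s)$ for $s<t$. By convexity, $\sigma(s)\ge\alpha$ for $s<t$. Proposition 3.1 now gives

$$\ell_p(P,Q_j)^p\ge(t/K)^p\,\alpha/K.$$

Hence $M\ge\alpha^{1/p}/K^2$. □

We can now state the condition number theorem.

**Theorem 4.1.** *Let $B=0$ and $C=0$. There is a constant $K_1$, depending only on $T$, $Z$ and $D$, such that for all $P\in\mathcal P$, $\bar x\in S(P)$ and $1\le p<\infty$,*

$$K_1^{-1}\operatorname{rad}(P,\bar x)^{-1/p}\le\kappa_p(P,\bar x)\le K_1\operatorname{rad}(P,\bar x)^{-1/p}.$$

*If $\bar x$ lies in the relative interior of $X$, then $\operatorname{rad}(P,\bar x)$ may be replaced by the total variation distance from $P$ to $\Sigma:=\{Q\in\mathcal P\mid S(Q)\text{ is not a singleton}\}$.*

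*Proof.* The first statement follows from Propositions 4.1 and 4.2.

Let $\bar x\in\operatorname{ri}X$, so that $\mathcal K=\mathcal T_X(\bar x)$. If $Q\in\Sigma$, then $f_Q'(\bar x;d)\le0$ for some unit vector $d\in\mathcal K$. By (7), the distance from $P$ to $\Sigma$ is at least $\alpha/L$. It is at most $\operatorname{rad}(P,\bar x)\le\alpha/c_0$. □

The distributions $Q_t$ in the proof of Proposition 4.1 converge to $P$ in every $\ell_p$. So whenever $\kappa_p>0$, the Wasserstein distance to ill-posedness is zero and $\operatorname{lip}_p(P,\bar x)=\infty$. For linear recourse, the theorem can therefore be stated neither with a single Wasserstein distance nor with the Lipschitz modulus.

## 5 The condition number theorem for quadratic recourse

We turn to the setting of [9]. In this section $B$ is positive definite and $C$ is any positive semidefinite matrix. Then $\nabla\theta$ exists and is Lipschitz. We fix $\bar x\in S(P)$ and assume strict complementarity:

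$$\bar n:=-\nabla f_P(\bar x)\in\operatorname{ri}N_X(\bar x). \tag{8}$$

Put $U:=N_X(\bar x)^\perp$, and let $\Pi$ be the orthogonal projection onto $U$.

For a face $F$ of $Z$, let $\operatorname{lin}F$ be the linear space parallel to $F$. Let $\mathcal B_F$ be a basis of it that is orthonormal for $\langle\cdot,B\,\cdot\rangle$. As shown in the Appendix,

$$\nabla\theta(v')-\nabla\theta(v)=\sum_Fw_F\sum_{b\in\mathcal B_F}\langle b,v'-v\rangle\,b, \tag{9}$$

where $w_F$ is the proportion of the segment $[v,v']$ on which $\nabla\theta\in\operatorname{ri}F$.

Let $F(\xi)$ be the face whose relative interior contains $\nabla\theta(\xi-T\bar x)$. We say that a face $F$ *detects* $d\in\mathbb R^m$ if $Td\notin(\operatorname{lin}F)^\perp$. Put

$$\alpha_*(P):=\inf\big\{P\big(F(\xi)\text{ detects }d\big)\ \big|\ d\in U\cap\ker C,\ d\ne0\big\}.$$

The probability takes finitely many values, so the infimum is attained unless $U\cap\ker C=\{0\}$. In that case $\alpha_*=\infty$.

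**Proposition 5.1.** *Under (8), one has $\operatorname{lip}_p(P,\bar x)\ge(1+\|T\|)^{-1}\alpha_*^{-1/p}$.*

*Proof.* We may assume that a unit vector $d$ attains $\alpha_*$. Let $A$ be the event that $F(\xi)$ detects $d$. For each face choose $g_F\in\operatorname{ri}N_Z(F)$, where $N_Z(F)$ is the normal cone at the points of $\operatorname{ri}F$. Put

$$\xi_\varepsilon:=\xi+\varepsilon g_{F(\xi)},\qquad\xi_{\varepsilon,t}:=\xi_\varepsilon+tTd\,\mathbf 1_A.$$

The cone $N_Z(F)$ spans $(\operatorname{lin}F)^\perp$. So for given $\varepsilon>0$ and all small $t>0$, we have $\varepsilon g_F-tTd\in N_Z(F)$ for every face $F$ that does not detect $d$. Recall that $\nabla\theta(v)=z$ if and only if $z\in Z$ and $v-Bz\in N_Z(z)$. Consequently,

$$\nabla\theta\big(\xi_{\varepsilon,t}-T(\bar x+td)\big)=\nabla\theta(\xi_\varepsilon-T\bar x)=\nabla\theta(\xi-T\bar x).$$

Since $d\in U\cap\ker C$, the point $\bar x$ is optimal for the law of $\xi_\varepsilon$, and $\bar x+td$ is optimal for the law of $\xi_{\varepsilon,t}$. The $\ell_p$-distance of these laws is at most $t\|T\|\alpha_*^{1/p}$. Both tend to $P$ as $\varepsilon,t\to0$. □

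**Proposition 5.2.** *Under (8), one has $\operatorname{lip}_p(P,\bar x)\le K_2\min\{1,\alpha_*\}^{-1/p}$, where $K_2$ depends only on $B$, $C$, $T$, $Z$ and $D$.*

*Proof.* Assume $\alpha_*>0$ and fix $0<\eta<\min\{1,\alpha_*\}$. Let $Q,Q'$ be $\ell_p$-close to $P$, and let $x\in S(Q)$ and $x'\in S(Q')$ be close to $\bar x$.

The multiplier $-\nabla f_Q(x)$ lies in $N_X(x)\subseteq N_X(\bar x)$ and is close to $\bar n$. By (8) it lies in $\operatorname{ri}N_X(\bar x)$. It is orthogonal to $x-\bar x\in\mathcal T_X(\bar x)$, which forces $x-\bar x\in U$. The same applies to $x'$. Hence

$$d:=x'-x\in U,\qquad\Pi\nabla f_Q(x)=\Pi\nabla f_{Q'}(x')=0. \tag{10}$$

We may assume $d\neq0$. Take a coupling $(\xi,\xi')$ that attains $\ell_p(Q,Q')$. Let $w_F$ be the weights in (9) for $v=\xi-Tx$ and $v'=\xi'-Tx'$.

Couple $\xi$ with $\xi^0\sim P$ so that $\mathbb E|\xi-\xi^0|=\ell_1(P,Q)$. Every point of $Z$ sufficiently close to $z\in\operatorname{ri}F$ lies in the relative interior of a face containing $F$. The maximal distance of the segment $[v,v']$ from $\xi^0-T\bar x$ tends to zero in mean as the neighbourhoods shrink. So for small enough neighbourhoods, with probability at least $1-\eta$, all faces with $w_F>0$ contain $F(\xi^0)$. It follows that

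$$\sum_{F\text{ detects }d^*}\mathbb Ew_F\ge\alpha_*-\eta\qquad\text{for all }d^*\in U\cap\ker C,\ d^*\neq0. \tag{11}$$

Write $C=\sum_ic_ic_i^\top$. Let $\mathcal A_*$ consist of the vectors $\pm\Pi c_i$ and $\pm\Pi T^\top b$, where $b$ runs through all the bases $\mathcal B_F$. Let $H_*$ be the constant of Lemma 2.1 for $\mathcal A_*$, and let $\mu\ge1$ bound the norms $|b|$.

Choose $\varepsilon_0>0$ such that, for each nonzero $y\in U$, every subset of $\mathcal A_*$ that spans $U$ contains an element $a$ with $|\langle a,y\rangle|>\varepsilon_0|y|$. Put

$$s:=\varepsilon_0|d|/(2H_*\mu).$$

Since $v'-v=\Delta-Td$, equations (9) and (10) give

$$\sum_j\omega_j\big(\langle a_j,d\rangle-h_j\big)a_j=u.$$

The sum has one term for each $i$, with $a_j=\Pi c_i$, $\omega_j=1$ and $h_j=0$. It also has one term for each pair $(F,b)$ with $b\in\mathcal B_F$ and $\mathbb Ew_F>0$, with

$$a_j=\Pi T^\top b,\qquad\omega_j=\mathbb Ew_F,\qquad h_j=\omega_j^{-1}\mathbb E\big[w_F\langle b,\Delta\rangle\mathbf 1_{\{|\Delta|\le s\}}\big].$$

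The vector $u$ collects the terms containing $\Delta\mathbf 1_{\{|\Delta|>s\}}$. Thus $|h_j|\le\mu s$ and, with $K_3:=k\mu^2(1+\|T\|)$,

$$|u|\le K_3\,\mathbb E\big[|\Delta|\mathbf 1_{\{|\Delta|>s\}}\big]\le K_3\,s^{1-p}\,\ell_p(Q,Q')^p.$$

Put $r_j:=\langle a_j,d\rangle-h_j$. Apply Lemma 2.1(b) to the vectors $\operatorname{sgn}(r_j)a_j$ with weights $\omega_j|r_j|$, omitting those with $r_j=0$. Their inner products with $d$ are at least $-\mu s$.

Call $j$ *large* if $|\langle a_j,d\rangle|>2H_*\mu s=\varepsilon_0|d|$. For such $j$, the number $r_j$ has the sign of $\langle a_j,d\rangle$, and $|r_j|\ge H_*\mu s$. The lemma therefore gives

$$\mu s\sum_{j\text{ large}}\omega_j\le|u|. \tag{12}$$

The elements $a\in\mathcal A_*$ with $|\langle a,d\rangle|\le\varepsilon_0|d|$ do not span $U$. So they are all orthogonal to some nonzero $d^*\in U$. If $Cd^*\ne0$, then an index with weight $1$ is large. If $Cd^*=0$, then every face of positive weight that detects $d^*$ contributes a large index, and (11) applies. In both cases the sum in (12) is at least $\min\{1,\alpha_*\}-\eta$. Hence

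$$\big(\min\{1,\alpha_*\}-\eta\big)\,s^p\le K_3\,\ell_p(Q,Q')^p.$$

Insert the value of $s$ and let $\eta\downarrow0$. Only finitely many subspaces $U$ can occur for a given $D$, so the constant has the stated dependence. □

**Theorem 5.1.** *Let $B$ be positive definite. There is a constant $K_4$, depending only on $B$, $C$, $T$, $Z$ and $D$, with the following property. For all $P\in\mathcal P$, all $\bar x\in S(P)$ satisfying (8) and all $1\le p<\infty$, one has $\operatorname{rad}^{\rm lip}(P,\bar x)=\alpha_*(P)$. If this number is finite, then*

$$K_4^{-1}\operatorname{rad}^{\rm lip}(P,\bar x)^{-1/p}\le\operatorname{lip}_p(P,\bar x)\le K_4\operatorname{rad}^{\rm lip}(P,\bar x)^{-1/p}.$$

*Otherwise $\operatorname{lip}_p(P,\bar x)\le K_4$.*

*Proof.* In view of Propositions 5.1 and 5.2, it remains to identify the radius. Every $Q\in\mathcal Q$ satisfies (8). By the two propositions, $\operatorname{lip}_p(Q,\bar x)=\infty$ if and only if $\alpha_*(Q)=0$. Since $\alpha_*(Q)\ge\alpha_*(P)-d_{TV}(P,Q)$, the radius is at least $\alpha_*(P)$.

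Conversely, let $d$ attain $\alpha_*(P)$. On the event that $F(\xi)$ detects $d$, replace $\xi$ by $T\bar x+B\zeta$. Here $\zeta$ is a random vertex of $Z$ with conditional mean $\nabla\theta(\xi-T\bar x)$. Since $\nabla\theta(B\zeta)=\zeta$, the resulting law $Q$ satisfies $\nabla f_Q(\bar x)=\nabla f_P(\bar x)$. A vertex detects no direction, so $\alpha_*(Q)=0$. Finally, $d_{TV}(P,Q)\le\alpha_*(P)$. □

Now let $P$ be uniform on scenarios $\bar{\boldsymbol\xi}=(\xi^1,\dots,\xi^N)$. Let $\operatorname{lip}S(\bar{\boldsymbol\xi},\bar x)$ be the condition number of [9], taken with the Euclidean norm on $\mathbb R^{Nk}$. The number $\nu:=N\alpha_*(P)$ counts the scenarios that are replaced, and possibly split, in the last proof.

**Corollary 5.1.** *Let $B$ be positive definite, let (8) hold, and let $0<\nu<\infty$. Then, after enlarging $K_4$ if necessary,*

$$K_4^{-1}\nu^{-1/2}\le\operatorname{lip}S(\bar{\boldsymbol\xi},\bar x)\le K_4\,\nu^{-1/2}.$$

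*Proof.* By Theorem 5.1, $S(P)=\{\bar x\}$. By convexity, all nearby problems have solutions, and these lie near $\bar x$. They are unique because $\operatorname{lip}_2(P,\bar x)<\infty$. The upper bound follows from $\ell_2\le N^{-1/2}|\boldsymbol\xi-\boldsymbol\xi'|$.

The perturbations in the proof of Proposition 5.1 split no scenarios. They move the solution by $t$ while moving $\nu$ scenarios by $tTd$. This gives the lower bound. □

## 6 Applications and limits of the results

### 6.1 Comparison with the sampling condition number

Let $P_N$ be the empirical measure of $N$ independent samples from $P$. The condition number of [21] is $(2\Lambda)^{-1}$, where

$$\Lambda:=-\lim_{N\to\infty}N^{-1}\log\Pr\big(S(P_N)\ne\{\bar x\}\big).$$

For ill-conditioned problems it lies between multiples of $\kappa_1$ and $\kappa_1^2$.

**Corollary 6.1.** *Let $B=0$, $C=0$ and $\dim X\ge1$, and let $S(P)=\{\bar x\}$ with $\bar x\in\operatorname{ri}X$. There is $K_5$, depending only on $c$, $T$, $Z$ and $D$, such that $\kappa_1\ge K_5$ implies*

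$$K_5^{-1}\kappa_1^{-2}\le\Lambda\le K_5\,\kappa_1^{-1}.$$

*Proof.* For $r\in\mathcal R\cap\mathcal T_X(\bar x)$ put $G_r(\xi):=\langle c,r\rangle+\theta'(\xi-T\bar x;-Tr)$. By the linearity of directional derivatives on the cones $\Gamma(d)$, we have $S(P_N)\ne\{\bar x\}$ if and only if the sample mean of some $G_r$ is nonpositive. Chernoff's theorem [2] gives

$$\Lambda=\min_r\ \sup_{\lambda\ge0}\big(-\log\mathbb Ee^{-\lambda G_r}\big).$$

Each $G_r$ has mean at least $\alpha$ and a range of length at most $L$. Hoeffding's inequality yields $\Lambda\ge2\alpha^2/L^2$.

The values of $G_r$ lie in the finite set $\{\langle c-T^\top z,r\rangle\mid z\in V\}$. Let $c_1>0$ be a lower bound for the moduli of the nonzero elements of these sets. Then $e^{-\lambda G_r}\ge1-\min\{\lambda,1/c_1\}G_r$ for all $\lambda\ge0$. Taking the direction $r$ with mean $\alpha$ gives $\Lambda\le-\log(1-\alpha/c_1)$ whenever $\alpha<c_1$.

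By Propositions 4.1 and 4.2, $\alpha$ and $1/\kappa_1$ agree up to constant factors. □

### 6.2 Application to simple recourse

Let $Z=[-q^-,q^+]$ with $q_j^++q_j^->0$ for all $j$. In the linear case, a suitable norm on the scenarios turns the case $p=1$ of Corollary 3.1 into an identity.

**Proposition 6.1.** *Let $B=0$ and $C=0$, and define $\ell_1$ by means of the norm $\|v\|:=\sum_j(q_j^++q_j^-)|v_j|$. If $x\in X$ and $x^*$ minimizes $f_P$ on $X_x$, then*

$$\beta_1(x)=f_P(x)-f_P(x^*).$$

*Proof.* The function $\xi\mapsto\theta(\xi-Tx)-\theta(\xi-Tx^*)$ has Lipschitz constant at most one in this norm. If $x\in S(Q)$, then $f_Q(x)\le f_Q(x^*)$. Hence $f_P(x)-f_P(x^*)\le\ell_1(P,Q)$.

Conversely, let $(\zeta,n)$ be a certificate for $(x^*,0)$ on $X_x$. Then $n\in N_X(x)$ and $\langle n,x-x^*\rangle=0$. For a vertex $z$ of the box, $N_Z(z)$ is an orthant, and the distance from $v$ to it is $\theta(v)-\langle z,v\rangle$. Projecting $\xi-Tx$ onto $N_Z(\zeta)$ makes $x$ optimal. By (3), the expected displacement is

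$$\mathbb E\big[\theta(\xi-Tx)-\langle\zeta,\xi-Tx\rangle\big]=f_P(x)-f_P(x^*).\qquad\square$$

In the quadratic case $B=\tau I$, let $t_j$ be the rows of $T$. The face $F(\xi^i)$ detects $d$ if and only if there is an index $j$ with

$$\langle t_j,d\rangle\ne0\quad\text{and}\quad-\tau q_j^-<\xi^i_j-\langle t_j,\bar x\rangle<\tau q_j^+.$$

Corollary 5.1 may then be read as follows. Among the directions $d\in U$ that carry no first-stage curvature, take the one detected by the fewest scenarios. The order of the condition number is determined by that count. The estimate in [9, Theorem 5.2] assumes that $C$ is positive definite, so it concerns the case in which no such direction exists.

### 6.3 On the assumptions

Two restrictions in Theorem 4.1 cannot be dropped. In both examples below, $m=k=1$, $T=1$, $c=0$ and $\theta=|\cdot|$.

First, the theorem fails for $B=0$ and $C\ne0$. Take $X=\mathbb R$, $C=1$ and $P$ uniform on $[-1,1]$, so that $\bar x=0$. Every $Q$ has a unique solution, hence $\operatorname{rad}(P,0)=\infty$. Moving the mass of $[-t,t]$ to $t$ makes $t$ optimal, at an $\ell_p$-cost of order $t^{1+1/p}$. So $\kappa_p(P,0)=\infty$.

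Second, at boundary points of $X$ the multiplier has to be preserved. Take $X=[0,\infty)$ and $C=0$. Let $P$ have the masses $(1+\lambda)/2$ at $-1$ and $(1-\lambda)/2$ at $1$, where $0<\lambda<1$. Then $\bar x=0$ and $\mathcal K=\{0\}$, so $\kappa_p(P,0)=0$. Yet a distribution with non-unique solution lies at total variation distance $\lambda/2$ from $P$.

We make no claim for random $T$, $q$ or $W$. The constants in our theorems depend on the fixed matrices, and we have not optimized them.

## Appendix

**Proof of (3).** For $B=0$, the set $\partial\theta(v)$ is the face of $Z$ exposed by $v$. Fix a triangulation of $Z$ with vertices in $V$. Let $z(\xi)$ be a selection as in (2). Given $\xi$, draw $\zeta\in V$ with probabilities equal to the barycentric coordinates of $z(\xi)$. Then $\mathbb E[\zeta\mid\xi]=z(\xi)$. Every vertex of positive weight lies in the face $\partial\theta(\xi-Ty)$, so $\xi-Ty\in N_Z(\zeta)$. Together with the sum rule, this gives (3).

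Conversely, if $\zeta$ satisfies (3), then $\mathbb E[\zeta\mid\xi]$ is a selection as in (2).

**Proof of (9).** For positive definite $B$, the sets

$$R_F:=\{v\mid\nabla\theta(v)\in\operatorname{ri}F\}=B(\operatorname{ri}F)+N_Z(F)$$

are convex and form a partition of $\mathbb R^k$. Let $v,v'\in R_F$ have the gradients $z,z'$. Then $z'-z\in\operatorname{lin}F$, and $v'-v-B(z'-z)$ is orthogonal to $\operatorname{lin}F$. Hence

$$z'-z=\sum_{b\in\mathcal B_F}\langle b,v'-v\rangle\,b.$$

An arbitrary segment meets each $R_F$ in an interval. Adding the increments of the continuous map $\nabla\theta$ over these intervals gives (9).
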